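# Admissibility of Multiple Importance Sampling Schemes

Claude

*Autonomous unpublished manuscript*

*Abstract*: A multiple importance sampling (MIS) scheme combines a rule for selecting proposal densities with a rule for weighting the samples. Elvira et al. (2019) and Mukerjee and Elvira (2022) obtained variance inequalities among six such schemes, but there are infinitely many, and none is best for every integrand. We determine exactly which schemes are admissible, that is, cannot be uniformly improved by another index selection and another estimator, even a biased or nonlinear one. When linearly independent proposals are each used once on average, the balance heuristic N3 is the only admissible scheme. In particular, the power heuristic is inadmissible, and an explicit unbiased estimator improves on it with the same samples. For general mixtures, admissibility reduces to an empty ellipsoid condition on the sample counts. We also treat self-normalized estimators and quantify the improvement.

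## 1. Introduction

Importance sampling approximates an integral by weighting samples drawn from a proposal density (Robert and Casella, 2004). In multiple importance sampling (MIS), several proposals are available, and one must decide how to select them and how to weight their samples. The best known answer is the balance heuristic (Veach and Guibas, 1995; Owen and Zhou, 2000), which draws a fixed number of samples from each proposal and divides the integrand by the mixture density.

The known guarantees do not single out this choice. Veach and Guibas (1995) proved it optimal among weights for a single sample. For several samples, they bounded its excess variance over other nonnegative weights by an additive term, and they introduced the power heuristic, which is often better and is widely used in computer graphics. Weights tailored to the integrand can do much better still (Kondapaneni et al., 2019; Grittmann et al., 2019). Random selection of the proposals widens the choice further (Medina-Aguayo and Everitt, 2019).

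Elvira et al. (2019) placed these options in one framework and studied six schemes, called N1, N2, N3, R1, R2 and R3, of which N3 is the balance heuristic. Building on their results, Mukerjee and Elvira (2022) established, for every integrand and any number of proposals, that

$$\mathrm{var}(\hat I_{R1})=\mathrm{var}(\hat I_{N1})\ge \mathrm{var}(\hat I_{N2})\ge \mathrm{var}(\hat I_{R3})\ge \mathrm{var}(\hat I_{N3}),\qquad \mathrm{var}(\hat I_{R1})\ge \mathrm{var}(\hat I_{R2}).$$

Such inequalities let a practitioner discard a scheme without knowing the integrand. This raises a general question: among all MIS schemes, which can be discarded in this way, and which cannot?

We answer this question for any finite set of positive proposals and any sample size, allowing the replacement to be any estimator based on the same number of samples. First, we give necessary and sufficient conditions for a scheme to be admissible. Next, we deduce that, for linearly independent proposals, N3 is the only admissible scheme in the whole framework of Elvira et al. (2019). Then, we prove a finite-sample counterpart for self-normalized estimators. Finally, we show that the improved version of any deterministic scheme is close to N3 with control variates.

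Several tools have antecedents in survey sampling. Improving an estimator by ignoring the order of the draws goes back to Murthy (1957) and Basu (1958). Godambe and Joshi (1965) proved the Horvitz–Thompson estimator admissible among unbiased estimators, and Joshi (1966, 1968) studied admissibility over designs and over all estimators. Our Lemma 2 is in the spirit of their inductions and of the stepwise Bayes method (Meeden and Ghosh, 1983), with a tilting argument that accommodates arbitrary measurable integrands. In Monte Carlo, Kong et al. (2003) observed that their likelihood does not involve the proposal labels, and averaging over label permutations underlies infinite swapping (Dupuis et al., 2012). To our knowledge, the classification below is new, as is the inadmissibility of the power heuristic.

## 2. Selection strategies and weights

The aim is to estimate $I=\int u(x)dx$, where $u$ is an integrable Borel function on a Borel set $\mathcal X\subseteq\mathbb R^d$. The proposals $q_1,\dots,q_K$ are probability densities, positive on $\mathcal X$ unless stated otherwise.

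A *selection strategy* is any probability distribution $p$ for the index vector $j=(j_1,\dots,j_N)\in\{1,\dots,K\}^N$. Given $j$, the samples $X=(X_1,\dots,X_N)$ are independent, and $X_n$ has density $q_{j_n}$. Let $k_i$ be the number of indices equal to $i$, call $k=(k_1,\dots,k_K)^{\mathsf T}$ the *count vector*, and put

$$\alpha_i=E(k_i),\qquad \psi(x)=(1/N)\sum_{i=1}^K\alpha_iq_i(x).\tag{1}$$

An *MIS scheme* is a selection strategy together with an estimator

$$\hat I=(1/N)\sum_{n=1}^N e_{nj}(X_n)u(X_n),\tag{2}$$

where the weights $e_{nj}$ are real Borel functions satisfying the unbiasedness condition

$$(1/N)\sum_jp(j)\sum_{n=1}^Ne_{nj}(x)q_{j_n}(x)=1\quad\text{for almost all }x.\tag{3}$$

The setting of Elvira et al. (2019) is $K=N$ and $\alpha_1=\dots=\alpha_N=1$. Their R schemes select the indices with replacement and their N schemes without replacement, in random order for N2. The weights are as follows.

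(a) For N1 and R1, $e_{nj}=1/q_{j_n}$.

(b) For N2, $e_{nj}=(N-n+1)/\sum_{l\ge n}q_{j_l}$, and for R2, $e_{nj}=N/\sum_lq_{j_l}$.

(c) For N3 and R3, $e_{nj}=1/\psi$.

The power heuristic with exponent $\gamma$ takes $j=(1,\dots,N)$ and $e_{nj}=Nq_n^{\gamma-1}/\sum_iq_i^\gamma$.

A *procedure* is a pair $(p',T)$, where $p'$ is any selection strategy and $T$ is any Borel function of $j$, $X$ and $u(X_1),\dots,u(X_N)$. Its *risk* is $E(T-I)^2\in[0,\infty]$. For an MIS scheme, a finite risk is just the variance. One procedure *dominates* another if its risk is no larger for every $u$ and smaller for some $u$. A scheme is *admissible* if no procedure dominates it.

## 3. General index selection

We begin with a way of improving the weights. Let $\sigma$ be a uniform random permutation of $\{1,\dots,N\}$, independent of $(j,X)$, and let $\tilde X_n=X_{\sigma(n)}$. The conditional distribution of $(j,\sigma)$ given $\tilde X=x$ is

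$$P(j,\sigma\mid x)\propto p(j)\prod_{n=1}^Nq_{j_{\sigma(n)}}(x_n).$$

Define the *label-free version* of (2) by

$$\hat I^*=(1/N)\sum_{n=1}^Nu(X_n)\sum_{j,\sigma}P(j,\sigma\mid X)\,e_{\sigma(n)j}(X_n).\tag{4}$$

This needs no further evaluation of $u$. Since (4) is symmetric in $X_1,\dots,X_N$, it equals $E(\hat I\mid\tilde X)$, and the Rao–Blackwell identity takes the following form.

**Proposition 1**. *The estimator $\hat I^*$ is unbiased whenever $\hat I$ is, and*

$$E(\hat I-I)^2=E(\hat I^*-I)^2+E\{\mathrm{var}(\hat I\mid\tilde X)\}.$$

A scheme with weights $1/\psi$ is unchanged by (4), but may be improved by changing its selection strategy, as in passing from R3 to N3. Our main result, proved in the appendix, shows that a scheme which survives these two operations cannot be improved by any procedure.

**Theorem 1**. *An MIS scheme is admissible if and only if both of the following hold:*

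(i) *$e_{nj}=1/\psi$ almost everywhere, for every $n$ and every $j$ with $p(j)>0$;*

(ii) *for some inner product on the linear span of $q_1,\dots,q_K$, every $j$ with $p(j)>0$ minimizes $\sum_{l\ne n}\langle q_{j_l},q_{j_n}\rangle$ over $\{1,\dots,K\}^N$.*

*If* (i) *fails, then $\hat I^*$ dominates $\hat I$. If* (i) *holds and* (ii) *fails, then the scheme is dominated by an MIS scheme with the same $\psi$ and the same weights. All these statements remain true when only nonnegative integrands are considered.*

Both improvements are linear in $u$ and preserve unbiasedness. Hence the classification is the same whether the competitors are linear unbiased estimators or arbitrary measurable ones.

Condition (ii) has a geometric form when the proposals are linearly independent. This holds, for instance, for distinct Gaussian densities (Yakowitz and Spragins, 1968).

**Corollary 1**. *For linearly independent proposals,* (ii) *holds if and only if there are a positive definite matrix $Q$ and a vector $c$ such that every count vector of positive probability minimizes $(k-c)^{\mathsf T}Q(k-c)$ over the nonnegative integer vectors with sum $N$.*

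Thus the count vectors in use must lie on an ellipsoid with no count vector inside, that is, on a Delaunay cell. For a single, given quadratic loss, the optimality of rounding to the vertices of a Delaunay cell is known from Rajan (1994) and Pagès and Wilbertz (2012).

**Example 1**. The preprint of Elvira et al. (2019) suggests studying the usual resampling methods as selection strategies for unequal $\alpha_i$. With linearly independent proposals and weights $1/\psi$, Corollary 1 classifies them.

Any strategy with $k_i\in\{\lfloor\alpha_i\rfloor,\lfloor\alpha_i\rfloor+1\}$ for all $i$ is admissible, because its count vectors minimize $\sum_i(k_i-\lfloor\alpha_i\rfloor-1/2)^2$. This includes systematic selection. Stratified selection has the same rounding property for the partial sums $k_1+\dots+k_i$. These are an invertible linear transform of $k$, so stratified selection is admissible too.

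On the other hand, a strategy is inadmissible if it uses two distinct count vectors that are congruent modulo 2. Their midpoint is a count vector, and it lies inside every ellipsoid through both. This excludes multinomial selection when $N\ge2$ and at least two $\alpha_i$ are positive. It also excludes residual selection with at least two multinomial draws. Note that systematic selection is admissible and multinomial selection is not, although the former can have the larger variance (Douc et al., 2005). □

## 4. Index selection with integer expected counts

When the $\alpha_i$ are integers, only one scheme remains, and the proposals need not have a common support. We continue to write N3 for the scheme that draws exactly $\alpha_i$ samples from $q_i$ and uses the weights $1/\psi$.

**Theorem 2**. *Let the proposals be linearly independent and let $\alpha_1,\dots,\alpha_K$ be positive integers. The proposals may vanish on parts of $\mathcal X$, provided that $\psi>0$. Then* N3 *is the only admissible MIS scheme with expected counts $\alpha$. More precisely, such a scheme is admissible if and only if, whenever $p(j)>0$, we have $k=\alpha$ and $e_{nj}=1/\psi$ almost everywhere on $\{q_{j_n}>0\}$ for every $n$.*

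For $K=N\ge2$ positive, linearly independent proposals, it follows that N1, N2, R1, R2 and R3 are all inadmissible. So is the power heuristic for every $\gamma\ne1$. Linear independence cannot simply be dropped: if $K=N=4$, $q_1\ne q_2$ and $q_3=q_4=(q_1+q_2)/2$, then N3 is dominated by taking $j=(1,1,2,2)$.

For $j=(1,2)$, the improvement (4) is

$$\hat I^*=\frac{q_1(X_1)q_2(X_2)\,\hat I(X_1,X_2)+q_1(X_2)q_2(X_1)\,\hat I(X_2,X_1)}{q_1(X_1)q_2(X_2)+q_1(X_2)q_2(X_1)}.\tag{5}$$

It uses only the four density values that the power heuristic already requires. For larger $N$ and fixed $j$, (4) involves permanents. One can instead apply (5) within disjoint pairs of samples. This is again a conditional expectation of $\hat I$, so it never increases the variance.

Theorem 2 does not say that N3 dominates the other schemes, and it does not address the pairwise inequality between R2 and N3 suggested by Mukerjee and Elvira (2022). The next example, with the proposals of their Example 1, shows that no collection of inequalities among the schemes of Elvira et al.'s framework could have produced it.

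**Example 2**. Let $\mathcal X=[0,2]$, $K=N=2$ and $1/2<b<1$. Let $q_1$ equal $b$ on $[0,1]$ and $1-b$ on $(1,2]$, and let $q_2=1-q_1$. With $\tau=b^2+(1-b)^2$ and $w_n=q_n^2/\tau$, the power heuristic for $\gamma=2$ is

$$\hat I_P=\sum_{n=1}^2\frac{w_n(X_n)u(X_n)}{q_n(X_n)},\qquad \mathrm{var}(\hat I_P)=\sum_{n=1}^2\Big\{\int \frac{w_n^2u^2}{q_n}-\Big(\int w_nu\Big)^2\Big\}.\tag{6}$$

For $u=q_1$, we get $\mathrm{var}(\hat I_P)/\mathrm{var}(\hat I_{N3})=1/(2\tau^2)$, which is less than 1 at $b=0.9$.

In fact, no MIS scheme with $\alpha=(1,1)$ dominates $\hat I_P$. By (A.6) in the appendix, it suffices to consider $j=(1,2)$, with $(w_1,w_2)$ replaced by $(w_1+\zeta,w_2-\zeta)$. We may assume $\int\zeta^2<\infty$, since otherwise the variance at $u=1$ is infinite. Let $u_0$ equal $1$ on $[0,1]$ and $-1$ on $(1,2]$. By Lyapunov's convexity theorem, some set $A$ carries exactly half of each integral in (6) at $u=u_0$, for both choices of weights. For $u=u_01_A$, the variance then changes by

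$$\frac{1}{2b(1-b)}\int\zeta^2-\frac12\Big(\int u_0\zeta\Big)^2\ \ge\ \int\zeta^2.$$

Here the terms linear in $\zeta$ cancel because $w_1/q_1-w_2/q_2=w_1-w_2=(2b-1)u_0/\tau$. So every other choice of weights is strictly worse for some integrand.

Nevertheless, (5) dominates $\hat I_P$. For $u=1$, direct calculation gives $\mathrm{var}(\hat I_P^*)/\mathrm{var}(\hat I_P)=(2b-1)^2/\tau$, which is $0.4$ at $b=3/4$. □

We next consider an unknown normalizing constant. The estimand is now $\int\pi g/\int\pi$, with $\pi$ positive and integrable and $g$ bounded. A procedure observes $\pi(X_n)$ and $g(X_n)$, and its risk is the mean squared error as a function of $(\pi,g)$. A scheme with positive weights gives the self-normalized estimator

$$\tilde I=\sum_ne_{nj}(X_n)\pi(X_n)g(X_n)\Big/\sum_ne_{nj}(X_n)\pi(X_n).$$

This estimator is biased, and its risk has no convenient formula. Even so, the conclusion is the same.

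**Theorem 3**. *Let the proposals be positive and linearly independent. Consider an MIS scheme with positive weights and a nonrandom count vector. Then $\tilde I$ is admissible if and only if it coincides almost surely with the self-normalized* N3 *estimator for every $(\pi,g)$.*

Our last result describes how much (4) gains. For $\beta\in\mathbb R^K$ with $\sum_i\beta_i=0$, let

$$\hat I_\beta=(1/N)\sum_{n=1}^N\Big\{u(X_n)-\sum_{i=1}^K\beta_iq_i(X_n)\Big\}\Big/\psi(X_n)$$

be N3 with the proposals as control variates (Owen and Zhou, 2000).

**Theorem 4**. *Consider an MIS scheme with a fixed $j$ that uses each proposal at least $m\ge1$ times, and let $\delta=\int\min_iq_i$. If $\mathrm{var}(\hat I)<\infty$, then the orthogonal projection of $\hat I$ on the statistics $\sum_n\phi(X_n)$, $\phi\in L^2(\psi)$, is $\hat I_\beta$ for some $\beta$, and*

$$E(\hat I^*-\hat I_\beta)^2=\mathrm{var}(\hat I^*)-\mathrm{var}(\hat I_\beta)\le\frac{4}{4+m\delta}\{\mathrm{var}(\hat I)-\mathrm{var}(\hat I_\beta)\}.$$

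The coefficient $\beta$ depends on unknown integrals of $u$, but it is not needed to compute $\hat I^*$. The factor $4/(4+m\delta)$ depends neither on $u$ nor on the weights. For instance, take the power heuristic of Example 2 with $m$ draws from each proposal and $u=1$. Symmetry gives $\beta=0$, so $\mathrm{var}(\hat I_\beta)=0$, and (4) divides the variance by at least $1+m(1-b)/2$. Harchaoui et al. (2020) obtained a related asymptotic expansion for permutation averages in optimal transport.

Throughout, the indices are selected before $u$ is observed and the samples are conditionally independent, as in Mukerjee and Elvira (2022). Our admissibility statements concern this class of designs. Also, $\hat I^*$ is generally not of the form (2), and we do not claim that it is itself admissible. Finding an easily computed admissible procedure that dominates the power heuristic would be a useful next step.

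## Appendix: Proofs of theorems

We first prove two lemmas that serve both Theorem 1 and Theorem 3. Fix a positive density $\psi$. A *mark function* is a Borel map $z=(a,b):\mathcal X\to[0,\infty)^2$ such that $a+b$ is bounded and bounded away from zero. Consider estimating $\Theta(z)$ from $j$, $X$ and $z(X_1),\dots,z(X_N)$, with reference estimator $T_0$, where

$$\Theta(z)=\frac{\int a\psi}{\int(a+b)\psi},\qquad T_0=\frac{\sum_na(X_n)}{\sum_n\{a(X_n)+b(X_n)\}}.$$

Write $h=u/\psi$ and $\bar h=(1/N)\sum_nh(X_n)$. If $0\le h\le1$ and $z=(h,1-h)$, then $\Theta(z)=I$ and $T_0=\bar h$.

Let $z_0\equiv(0,1)$, let $z_1\equiv(1,0)$, and let $z_2$ be a given mark function. A *patchwork* is a mark function that agrees at each $x$ with one of $z_0,z_1,z_2$.

Let $r_0,r_1,r_2$ be nonnegative Borel functions with sum 1. In the associated *noisy model*, the observed marks are independent given $(j,X)$, and the $n$th mark is $z_s(X_n)$ with probability $r_s(X_n)$. The estimand is $\Theta(r_0z_0+r_1z_1+r_2z_2)$.

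**Lemma 1**. *Consider two procedures with values in $[0,1]$. If the first has no larger risk than the second for every patchwork, then it has no larger risk in every noisy model.*

*Proof.* Partition $\mathcal X$ into finitely many cells, each of probability at most $1/\ell$ under $\psi$ and under every $q_i$. Attach independent uniform variables on $[0,1]$ to the cells, and let $U(x)$ be the variable of the cell containing $x$. Define a random patchwork $z$ by taking $z(x)=z_0$ if $U(x)<r_0(x)$, $z(x)=z_1$ if $r_0(x)\le U(x)<r_0(x)+r_1(x)$, and $z(x)=z_2(x)$ otherwise. Average the risk inequality over $z$.

Under any selection strategy, the probability that two samples share a cell is at most $N^2/\ell$. When they do not, the conditional law of the marks given $(j,X)$ is that of the noisy model. Each integral in $\Theta(z)$ is a sum of independent contributions from the cells, with variance $O(1/\ell)$. Hence $\Theta(z)$ converges in probability to the estimand of the noisy model. The loss is bounded and Lipschitz on $[0,1]^2$, so letting $\ell\to\infty$ gives the result. □

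For $s\in\{0,1,2\}^N$, let $T^s$ be the value of an estimator $T$ when the $n$th mark is $z_{s_n}(X_n)$ for each $n$.

**Lemma 2**. *Suppose that $0\le T\le1$ and that $(p',T)$ has no larger risk than $(p,T_0)$ for every patchwork.*

(a) *For every $s\in\{0,1\}^N$, $T^s=T_0^s$ almost surely under $p'$.*

(b) *If $p'=p$, the same holds for every $s\in\{0,1,2\}^N$. In particular, $T=T_0$ almost surely when $z=z_2$.*

*Proof.* For $A,B\ge0$ with $A+B>0$, let

$$L(t;A,B)=\int_0^1\theta^{A-1}(1-\theta)^{B-1}(t-\theta)^2d\theta.$$

This has the unique minimizer $t=A/(A+B)$, and its minimum is

$$\frac{1}{A+B}\int_0^1\theta^A(1-\theta)^Bd\theta\le\frac1{A+B}.\tag{A.1}$$

For $A,B>0$, these facts follow from the mean and variance of the beta distribution. For $A=0$, $L$ is infinite unless $t=0$, where it equals $1/\{B(B+1)\}$. The case $B=0$ is symmetric.

Write $z_2=(a_2,b_2)$. For $\theta,\varepsilon\in(0,1)$, apply Lemma 1 with

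$$r_2(x)=\varepsilon\,\theta^{a_2(x)}(1-\theta)^{b_2(x)},\qquad r_1=\theta(1-r_2),\qquad r_0=(1-\theta)(1-r_2).$$

The estimand is $\theta+O(\varepsilon)$. Let $|s|$ be the number of entries of $s$ equal to 2, and let $(A_s,B_s)=\sum_nz_{s_n}(X_n)$, so that $T_0^s=A_s/(A_s+B_s)$. Given $(j,X)$, the pattern $s$ has probability

$$\varepsilon^{|s|}\theta^{A_s}(1-\theta)^{B_s}\{1+O(\varepsilon)\},$$

uniformly in $X$.

We prove (b) by induction on $\nu=0,1,\dots,N$. Suppose that $T^s=T_0^s$ almost surely whenever $|s|<\nu$. These patterns contribute equally to the two risks, while those with $|s|>\nu$ contribute $O(\varepsilon^{\nu+1})$. Cancel the former, divide by $\varepsilon^\nu$ and let $\varepsilon\to0$. For every $\theta\in(0,1)$, this gives

$$\sum_{|s|=\nu}E\{\theta^{A_s}(1-\theta)^{B_s}(T^s-\theta)^2\}\le\sum_{|s|=\nu}E\{\theta^{A_s}(1-\theta)^{B_s}(T_0^s-\theta)^2\}.\tag{A.2}$$

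Integrating against $d\theta/\{\theta(1-\theta)\}$ and using Tonelli's theorem,

$$\sum_{|s|=\nu}E\,L(T^s;A_s,B_s)\le\sum_{|s|=\nu}E\,L(T_0^s;A_s,B_s).$$

The right side is finite by (A.1), and $T_0^s$ is the unique minimizer of $L(\cdot\,;A_s,B_s)$. Hence $T^s=T_0^s$ almost surely for $|s|=\nu$, which proves (b).

For $\nu=0$, no cancellation is needed, and the quantities inside the expectations on the right of (A.2) are nonrandom. The argument therefore applies even if $p'\ne p$, which proves (a). □

***Proof of Theorem 1***.

<u>Step 1</u> (necessity of (i)) If the functions $e_{nj}$ with $p(j)>0$ all agree almost everywhere, then (3) shows that they equal $1/\psi$. So if (i) fails, two of them differ at every point of some set $A$ of positive measure. By shrinking $A$, we may assume that it has finite measure, that its complement has positive measure, and that all the weights are bounded on it.

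Take $u=1_A$, for which the risk is finite. With positive probability, $\tilde X_1\in A$ and no other sample is in $A$. On this event, $\hat I=e_{\sigma(1)j}(\tilde X_1)/N$. Since the proposals are positive, every $(j,\sigma)$ with $p(j)>0$ has positive conditional probability. Thus $\mathrm{var}(\hat I\mid\tilde X)>0$ on this event, and $\hat I^*$ dominates $\hat I$ by Proposition 1.

<u>Step 2</u> (a variance formula) Choose a basis $f_1,\dots,f_r$ of the span of the proposals from among the proposals themselves. Let $v_i\in\mathbb R^r$ be the coordinate vector of $q_i$, so that $\mathbf 1^{\mathsf T}v_i=1$. Define the symmetric matrices

$$M_j=\sum_{l\ne n}v_{j_l}v_{j_n}^{\mathsf T},\qquad M(p)=\sum_jp(j)M_j.$$

Then

$$M(p)\mathbf 1=(N-1)\sum_i\alpha_iv_i,\qquad \mathbf 1^{\mathsf T}M(p)\mathbf 1=N(N-1).\tag{A.3}$$

For bounded $h$, put $t(h)=(\int hf_1,\dots,\int hf_r)^{\mathsf T}$. By linear independence, $t(h)$ ranges over all of $\mathbb R^r$. Adding a constant to $h$ adds a multiple of $\mathbf 1$ to $t(h)$. Conditional independence gives

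$$\mathrm{var}(\bar h)=(1/N)\int h^2\psi+(1/N^2)\,t(h)^{\mathsf T}M(p)\,t(h)-I^2.\tag{A.4}$$

For two strategies with the same $\psi$, a weak inequality between the risks of $\bar h$ for all bounded $h$ extends to all integrands. Indeed, it extends to $L^2(\psi)$ because $E\bar h^2\le\int h^2\psi$, and outside $L^2(\psi)$ both risks are infinite.

<u>Step 3</u> (meaning and necessity of (ii)) Call $p$ *minimal* if there is no $p'$ for which $M(p)-M(p')$ is nonnegative definite and nonzero. Condition (ii) says that, for some positive definite $Q$,

$$\mathrm{tr}\{QM(p)\}\le\mathrm{tr}(QM_j)\quad\text{for all }j.\tag{A.5}$$

This implies minimality, since $\mathrm{tr}(Q\Delta)>0$ for every nonzero nonnegative definite $\Delta$.

Conversely, let $p$ be minimal. The convex cone generated by the finitely many matrices $M(p)-M_j$ is closed, and its nonzero members are positive multiples of matrices $M(p)-M(p')$. So it is disjoint from the compact convex set of nonnegative definite matrices of trace 1. Strict separation gives a symmetric $Q$ such that $\mathrm{tr}(Q\Delta)$ is nonpositive on the cone and positive on that set. This $Q$ is positive definite and satisfies (A.5). Hence (ii) is equivalent to minimality.

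Now suppose that (i) holds and (ii) fails. Take $p'$ with $\Delta=M(p)-M(p')$ nonnegative definite and nonzero. Then $N\ge2$. By (A.3), $\mathbf 1^{\mathsf T}\Delta\mathbf 1=0$, so $\Delta\mathbf 1=0$ and $p'$ has the same mixture $\psi$ as $p$. By (A.4), $(p',\bar h)$ dominates $(p,\bar h)$. As $\Delta\mathbf 1=0$, the strict inequality occurs for some nonnegative $h$.

<u>Step 4</u> (sufficiency: the competing selection) Assume (i) and (ii), and let $(p',T)$ have no larger risk than $(p,\bar h)$ for every integrand. Let $\psi'$ be the mixture (1) of $p'$. For the moment, consider only $0\le h\le1$. Let $T_c$ be $T$ clipped to $[0,1]$, which does not increase the risk. By Lemma 2(a), $T_c$ almost surely equals the sample mean whenever all observed values of $h$ are 0 or 1.

Apply Lemma 1 with $(r_0,r_1,r_2)=(1-f,f,0)$, where $0\le f\le1$. Writing $t=t(f)$, $\mu=\int f\psi$ and $\mu'=\int f\psi'$, we get

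$$\mu'/N+t^{\mathsf T}M(p')t/N^2-2\mu\mu'+\mu^2\le\mu/N+t^{\mathsf T}M(p)t/N^2-\mu^2.$$

Replace $f$ by $\varepsilon f$, divide by $\varepsilon$ and let $\varepsilon\to0$. This gives $\mu'\le\mu$ for all $f$. Both mixtures are densities, so $\psi'=\psi$ almost everywhere.

The displayed inequality now reads $t(f)^{\mathsf T}\Delta\,t(f)\ge0$, where $\Delta=M(p)-M(p')$. By (A.3), $\Delta\mathbf 1=0$. Shifting and scaling $f$ therefore shows that $\Delta$ is nonnegative definite, and minimality gives $\Delta=0$. By Step 2, $\bar h$ has the same risk under $p'$ as under $p$, for every integrand.

<u>Step 5</u> (sufficiency: the competing estimator) We can now apply Lemma 2(b), with both strategies equal to $p'$ and $z_2=(h,1-h)$. It gives $T_c=\bar h$ almost surely, for every $h$ with $0\le h\le1$. Clipping strictly reduces the loss whenever it changes $T$, and the risk of $T$ does not exceed that of $\bar h$. Hence $T=\bar h$ almost surely.

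An affine transformation of $h$ acts in the same way on $I$ and on $\bar h$. Transforming $T$ accordingly extends the conclusion to all bounded $h$. For unbounded $h$, on the event $\{\max_n|h(X_n)|\le C\}$ the data are the same as for $h$ truncated at $\pm C$. Letting $C\to\infty$ shows that $T=\bar h$ almost surely in this case too.

Thus $(p',T)$ has exactly the risk of the given scheme and does not dominate it. If only nonnegative integrands are considered, the same argument applies, using positive scalings of $h$ in this step. □

***Proof of Corollary 1***. For $N=1$, both conditions always hold, so let $N\ge2$. Taking the proposals as the basis gives

$$M_j=kk^{\mathsf T}-\mathrm{diag}(k),\qquad M(p)=\mathrm{cov}_p(k)+\alpha\alpha^{\mathsf T}-\mathrm{diag}(\alpha).$$

Under (ii), completing the square in $\mathrm{tr}(QM_j)=k^{\mathsf T}Qk-\sum_iQ_{ii}k_i$ yields the ellipsoid condition.

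Conversely, suppose that this condition holds and that $\Delta=M(p)-M(p')$ is nonnegative definite. As in Step 3, $p'$ has the same expected counts as $p$. Hence

$$\mathrm{tr}(Q\Delta)=E_p\{(k-c)^{\mathsf T}Q(k-c)\}-E_{p'}\{(k-c)^{\mathsf T}Q(k-c)\}\le0.$$

So $\Delta=0$, and $p$ is minimal. □

***Proof of Theorem 2***. Positivity of the individual proposals was used above only in Step 1; the other steps need just $\psi>0$. The scheme N3 satisfies the ellipsoid condition with $c=\alpha$, and so it is admissible.

For the converse, take any scheme with expected counts $\alpha$, and define

$$\bar e_i=(1/\alpha_i)\sum_jp(j)\sum_{n:\,j_n=i}e_{nj}.$$

Let $\bar I$ be the estimator that draws $\alpha_i$ samples from $q_i$, in a fixed order, and gives them the weight $\bar e_i$. It satisfies (3). Write $\mathrm{var}_i$ for variance under $q_i$. If $\hat I$ has finite risk, then conditioning on $j$ and expanding about $\bar e_i$ gives

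$$\mathrm{var}(\hat I)=\mathrm{var}(\bar I)+\frac1{N^2}\sum_jp(j)\sum_n\mathrm{var}_{j_n}\{(e_{nj}-\bar e_{j_n})u\}+\mathrm{var}\{E(\hat I\mid j)\}.\tag{A.6}$$

The cross terms vanish by the definition of $\bar e_i$.

Suppose that the scheme is admissible. Then $\bar I$ has the same risk and is admissible too, and the middle term of (A.6) vanishes. Take $u=1_A$, where $A$ has finite measure, has probability less than 1 under each proposal, and is a set on which all weights are bounded. Countably many such sets cover $\mathcal X$. Hence $e_{nj}=\bar e_{j_n}$ almost everywhere on $\{q_{j_n}>0\}$, whenever $p(j)>0$.

Next, suppose that $\{q_iq_{i'}>0,\ \bar e_i\ne\bar e_{i'}\}$ has positive measure. Choose disjoint subsets $A,A'$ of it, both of positive measure, with $A$ as above. With positive probability, a sample from $q_i$ falls in $A$, one from $q_{i'}$ falls in $A'$, and no other sample falls in $A$. Given $\tilde X$, the assignment that exchanges these two labels also has positive probability, and it changes the value of $\bar I$ for $u=1_A$. By Proposition 1, $\bar I$ is then inadmissible, which is a contradiction.

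Thus $\bar e_i=\bar e_{i'}$ almost everywhere on each overlap, and (3) gives $\bar e_i=1/\psi$ almost everywhere on $\{q_i>0\}$. Both $\hat I$ and $\bar I$ are therefore of the form $\bar h$. Their risks are equal, so (A.4) gives $\mathrm{cov}_p(k)=0$. □

***Proof of Theorem 3***.

<u>Step 1</u> (sufficiency) Let $(p',T)$ have no larger risk than self-normalized N3 for every $(\pi,g)$. The case $\pi=\psi$ is the problem of Theorem 1 with $h=g$. Step 4 of that proof gives $\psi'=\psi$ and $M(p')=M(p)$, so $p'$ has the same nonrandom count vector as $p$. Self-normalized N3 is symmetric in the samples, and hence has the same risk under both strategies.

Suppose that $0\le g\le1$ and that $\pi/\psi$ is bounded and bounded away from zero. For

$$z=\big(g\pi/\psi,\ (1-g)\pi/\psi\big),$$

$\Theta(z)$ is the estimand and $T_0$ is self-normalized N3. Every mark function arises in this way. Lemma 2(b), with clipping handled as in Step 5 above, gives $T=T_0$ almost surely. Affine transformations of $g$, and truncation of $\pi/\psi$ to $[1/C,C]$, extend this to all $(\pi,g)$. So $(p',T)$ does not dominate.

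<u>Step 2</u> (necessity) The case $N=1$ is trivial. Let $N\ge2$ and let $\tilde I$ be admissible. The estimator $E(\tilde I\mid\tilde X)$ is a function of the observed data and has no larger risk. Hence $\mathrm{var}(\tilde I\mid\tilde X)=0$ almost surely, for each $(\pi,g)$.

Take $\pi=\psi$ and let $g$ range over the indicators of boxes with rational corners. These isolate each of $N$ distinct points. So, for almost all $x\in\mathcal X^N$, the normalized weight of each $x_n$ is the same for all $(j,\sigma)$ with $p(j)>0$. The same is then true of the ratio

$$e_{\sigma(1)j}(x_1)/e_{\sigma(2)j}(x_2).$$

For $l\ne n$, put $\rho=e_{lj}/e_{nj}$. Exchanging $\sigma(1)$ and $\sigma(2)$ gives $\rho(x_1)\rho(x_2)=1$ almost everywhere, and so $\rho=1$ by positivity. Varying $j$ now shows that $e_{nj}=c_je$, for positive constants $c_j$ and a single function $e$. Since the count vector is nonrandom, (3) shows that $e$ is proportional to $1/\psi$. The constants cancel in $\tilde I$. □

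***Proof of Theorem 4***. In this proof, write $q_n$ for $q_{j_n}$, and $E_n$, $\mathrm{var}_n$ for the corresponding mean and variance. Put $S=\sum_nq_n=N\psi$ and $\omega=(\min_nq_n)/\delta$. Then $\omega$ is a density, and

$$q_n/S\le1/m,\qquad \int\omega^2/q_n\le1/\delta.\tag{A.7}$$

<u>Step 1</u> (the projection) Let $\phi\in L^2(\psi)$. By (A.7) and the Cauchy–Schwarz inequality, $(E_n\phi-\int\phi\omega)^2\le\mathrm{var}_n(\phi)/\delta$. Hence

$$N\,\mathrm{var}_\psi(\phi)\le(1+1/\delta)\sum_n\mathrm{var}_n(\phi).$$

Also, $E\{\sum_n\phi(X_n)\}^2=\sum_n\mathrm{var}_n(\phi)+N^2(\int\phi\psi)^2$. This quantity is therefore bounded above and below by positive multiples of $\int\phi^2\psi$, and the statistics $\sum_n\phi(X_n)$ form a closed subspace. Let $G=\sum_n\phi(X_n)$ be the projection of $\hat I$ on it, and let $R=\hat I-G$.

The subspace contains the constants, so $E(R)=0$. We can thus write $R=\sum_nr_n(X_n)$, where

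$$r_n=e_{nj}u/N-\phi-\lambda_n,\qquad E_nr_n=0,\qquad \sum_n\lambda_n=0,$$

for suitable constants $\lambda_n$. Orthogonality of $R$ to the subspace gives

$$\sum_nq_nr_n=0\quad\text{almost everywhere}.\tag{A.8}$$

By (3), this means that $\phi=(u-\sum_n\lambda_nq_n)/S$. So $G=\hat I_\beta$, where $\beta_i$ is the sum of the $\lambda_n$ with $j_n=i$.

As $G$ is symmetric, $\hat I^*=G+R^*$ with $R^*=E(R\mid\tilde X)$. Both $R$ and $R^*$ are orthogonal to $G$ and to the constants. It remains to show that $E(R^{*2})\le4E(R^2)/(4+m\delta)$.

<u>Step 2</u> (an antisymmetric correction) Put $a_{ln}=q_lq_n(r_l-r_n)/S$, and for $l\ne n$ define

$$Z_{ln}=Z_{nl}=\frac{a_{ln}(X_l)\omega(X_n)-\omega(X_l)a_{ln}(X_n)}{q_l(X_l)q_n(X_n)},\qquad Z=\sum_{l<n}Z_{ln}.$$

Let $\eta=4/(m\delta)$. By (A.7) and (A.8),

$$\sum_{l<n}E(Z_{ln}^2)\le\frac2\delta\sum_{l<n}\int a_{ln}^2\Big(\frac1{q_l}+\frac1{q_n}\Big)\le\eta\int\sum_{l<n}\frac{q_lq_n(r_l-r_n)^2}{S}=\eta\int\sum_nq_nr_n^2=\eta E(R^2).\tag{A.9}$$

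The product of $Z_{ln}$ and the joint density of $X$ is antisymmetric in $x_l,x_n$. So $Z_{ln}$ is orthogonal to every bounded symmetric statistic. In particular, $E(Z_{ln})=0$ and $E(Z\mid\tilde X)=0$.

<u>Step 3</u> (the bound) By (A.8), $\sum_na_{ln}=q_lr_l$, which integrates to zero. Therefore

$$\sum_{n\ne l}E(Z_{ln}\mid X_l)=\sum_{n\ne l}\frac{a_{ln}(X_l)-\omega(X_l)\int a_{ln}}{q_l(X_l)}=r_l(X_l).$$

It follows that $Z=R+D$, where

$$D=\sum_{l<n}\{Z_{ln}-E(Z_{ln}\mid X_l)-E(Z_{ln}\mid X_n)\}.$$

By independence, the terms of $D$ are orthogonal to each other and to $R$, and each has second moment at most $E(Z_{ln}^2)$. So $E(D^2)\le\eta E(R^2)$ by (A.9). For any constant $t$, we have $R^*=E(R-tZ\mid\tilde X)$, whence

$$E(R^{*2})\le\{(1-t)^2+t^2\eta\}E(R^2).$$

Taking $t=1/(1+\eta)$ gives the factor $\eta/(1+\eta)=4/(4+m\delta)$. □
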